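# Sparsest Cut by Imitation with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many approximation algorithms assemble one global solution from small probability tables that need not come from any joint distribution. For Sparsest Cut with general demands on graphs of treewidth $k$, this approach gives ratio $O(k^2)$ in time $2^{O(k)}n^{O(1)}$, and whether a constant ratio is possible in that time has been asked explicitly. In this paper, we treat the rounding step as imitation learning with unobserved confounders. First, we determine the loss of the standard rounding, which is behavior cloning: across $\ell$ bags it is $\Theta(\sqrt\ell)$, where the earlier bound was $O(\ell^2)$. We then show that an imitator does much better if it remembers one extra bag for a random length of time. The result is a deterministic $O(\log k)$-approximation in time $2^{O(k)}n^{O(1)}$. This improves the ratio exponentially, although it does not make it constant.

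## 1 Introduction

A recurring task in optimization is to turn local statistics into a global object. Sparsest Cut is a central example. Given a graph with edge capacities and demands between pairs of vertices, one seeks a cut that minimizes the ratio of cut capacity to separated demand. On general graphs the ratio $O(\sqrt{\log n})$ is achievable [1, 4].

More is possible when the capacity graph has treewidth $k$, even with arbitrary demands. Chlamtáč, Krauthgamer and Raghavendra [5] obtained a ratio doubly exponential in $k$, in time $2^{O(k)}n^{O(1)}$. Gupta, Talwar and Witmer [8] obtained ratio 2 in time $n^{O(k)}$, and Cohen-Addad, Mömke and Verdugo [6] obtained ratio 2 in time $2^{2^{O(k)}}n^{O(1)}$. Chalermsook et al. [3] asked whether ratio 2 can be combined with the single-exponential time $2^{O(k)}n^{O(1)}$. They achieved $O(k^2)$ in that time, which is the best bound we know of.

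We approach this question through causal imitation learning, introduced by Zhang, Kumor and Bareinboim [11]. They observed that a learner need not identify the process behind an expert's data. It is enough to reproduce the distribution of a *surrogate* that mediates the reward. They also showed that copying the expert's conditional distributions succeeds or fails depending on which inputs the learner uses. In our setting, the expert is a solution of a linear program, the learner is the rounding procedure, and the bags of a tree decomposition are surrogates for the capacity. All policies that match these surrogates pay the same expected capacity. We may therefore choose their inputs with only the demands in mind.

As an illustration, let $Z_0$ be uniform on $\mathbb Z_{2\ell}$, let $U=\pm1$ be a hidden fair sign, and put $Z_i=Z_0+iU$. Let $x_s$ and $x_t$ indicate whether $Z_0$ and $Z_\ell$, respectively, lie in $\{0,\dots,\ell-1\}$. The expert travels half way around the cycle, so $x_s\ne x_t$ always. A learner that clones $P(z_{i+1}\mid z_i)$ matches every consecutive pair. However, it performs a simple random walk, and it separates $s$ from $t$ with probability at most $1/\sqrt\ell$. The direction $U$ is an unobserved confounder. Remembering $Z_0$ would repair the policy, but different demands call for different memories, and each remembered bag multiplies the running time by $2^{O(k)}$.

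We make three contributions. (1) We prove that this example is the worst case for cloning, up to a constant. (2) We deduce better ratios for the slightly superexponential algorithms of [3]. (3) We introduce a policy with randomized inputs that achieves ratio $O(\log k)$ in single-exponential time.

| Time, up to $n^{O(1)}$ | Ratio in [3] | This paper |
|---|---|---|
| $2^{O(k)}$ | $O(k^2)$ | $O(\min\{\log k,\log\log n\})$ |
| $2^{O(k\log k)}$ | $O(\log^2k)$ | $O(\sqrt{\log k})$ |
| $2^{O(qk^{1+1/q})}$ | $O(q^2)$ | $O(\sqrt q)$ |

Several ingredients come from earlier work. The relaxation is of Sherali–Adams type [10]. Cloning, and its analysis by a variance potential, come from [5]. Conditioning at a lowest common ancestor is used in [8]. The grouping of levels into blocks and the nested memory of Sec. 2.2 follow [3]. Eliaz, Spiegler and Weiss [7] studied a Gaussian analogue of the loss from cloning. The new ingredients are the inequality of Lem. 2 and the policy of Sec. 3. All proofs are in Appendix A.

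### 1.1 Preliminaries

An instance consists of a graph $G=(V,E)$ with $n\ge4$ vertices and treewidth at most $k$, where $2\le k\le n$. It has rational capacities $c_{uv}\ge0$ on edges and rational demands $D_{st}\ge0$ on pairs of distinct vertices, with some demand positive. A cut is a vector $x\in\{0,1\}^V$, and

$$\mathrm{cap}(x)=\sum_{uv\in E}c_{uv}|x_u-x_v|,\qquad \mathrm{dem}(x)=\sum_{\{s,t\}}D_{st}|x_s-x_t|.$$

The optimum $\phi^*$ is the minimum of $\mathrm{cap}(x)/\mathrm{dem}(x)$ over cuts with $\mathrm{dem}(x)>0$. Running times suppress a polynomial in the bit length of the input.

A *tree decomposition* is a rooted tree with a bag $B_u\subseteq V$ at each node $u$. Every edge of $G$ lies in a bag, and the nodes whose bags contain a given vertex form a nonempty subtree. The *adhesion* of a tree edge is the intersection of its two bags. We write $\mathit{pa}(u)$ for the parent of $u$ and put $N_u=B_u\setminus B_{\mathit{pa}(u)}$, with $N_u=B_u$ at the root. The sets $N_u$ partition $V$.

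We use two published results. A decomposition of width at most $2k+1$ can be found in time $2^{O(k)}n$ [9]. A decomposition of width $k'$ can be converted in polynomial time into one of width at most $3k'+2$ and depth $O(\log n)$ [2]. We may thus start from a decomposition with $n^{O(1)}$ nodes, depth $L=O(\log n)$, and bags of size at most $w=6k+6$.

## 2 Rounding as Imitation Learning

In this section, we define the expert and say what it means to imitate it. Fix a family of subsets of $V$, called *scopes*, such that every bag lies in a scope.

**Definition 1 (Local Model).** A *local model* $P$ assigns a distribution on $\{0,1\}^{S\cup\{v\}}$ to every scope $S$ and vertex $v$. Any two of these distributions agree on their common variables.

If a function depends only on variables in one set $S\cup\{v\}$, its expectation under $P$ is well defined. We denote it by $\mathbb E$. We reserve $X$ and $\Pr$ for the random cut produced by a policy. Conditional distributions at values of probability zero are chosen arbitrarily.

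**Definition 2 (Imitating Policy).** A random cut $X$ *imitates $P$ with loss $\gamma$* if

1. $X_{B_u}$ has law $P(x_{B_u})$ for every bag, and
2. $\Pr(X_s\ne X_t)\ge P(x_s\ne x_t)/\gamma$ for all $s,t\in V$.

Our policies are *top-down*. Each tree node draws a state from a table indexed by its parent's state, using fresh randomness, and the state of $u$ determines $X_{N_u}$.

**Lemma 1.** *Suppose there are $n^{O(1)}$ tree nodes and scopes, and each scope has size at most $\omega$. Suppose that from every local model one can compute, in time $2^{O(\omega)}n^{O(1)}$, the tables of a top-down policy imitating it with loss $\gamma$. Then a cut of ratio at most $\gamma\phi^*$ can be found deterministically in time $2^{O(\omega)}n^{O(1)}$.*

To bound the loss, we follow the learner's forecasts along the way from $s$ to $t$.

**Definition 3 (Forecast Chain).** A *forecast chain* from $s$ to $t$ is a sequence of $[0,1]$-valued functions $f_i(x_{A_i})$, $0\le i\le r$. It has $A_0=\{s\}$, $f_0=x_s$, $A_r=\{t\}$ and $f_r=x_t$, and each $A_{i-1}\cup A_i$ lies in a scope. Its *energy* and *uncertainty* are

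$$Q=\sum_{i=1}^r\mathbb E(f_i-f_{i-1})^2,\qquad W=\sum_{i=0}^r\mathbb E f_i(1-f_i).$$

**Lemma 2.** *Every forecast chain satisfies $P(x_s\ne x_t)\le3\sqrt{Q(Q+2W)}$.*

Informally, a forecast that travels from 0 to 1 must either take large steps or stay undecided for many steps.

### 2.1 Behavior Cloning

Take the bags as scopes. The *cloning policy* draws the root bag from $P$. It then draws each $X_{N_u}$ from $P(\,\cdot\mid x_{B_u\cap B_{\mathit{pa}(u)}})$, evaluated at the values already chosen.

**Definition 4 (Linked Pair).** A pair $s,t$ is *$\ell$-linked* if some tree path from a bag containing $s$ to a bag containing $t$ has edges $e_1,\dots,e_{\ell-1}$, in this order, with the following property. If $A_0=\{s\}$, $A_\ell=\{t\}$, and $A_i$ is the adhesion of $e_i$, then each $A_{i-1}\cup A_i$ lies in a bag.

For instance, a pair joined by a path of $\ell$ bags is $\ell$-linked. The definition plays the role of the combinatorial diameter in [3].

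**Theorem 1 (Imitation by Cloning).** *The cloning policy matches $P$ on every bag. For every $\ell$-linked pair,*

$$P(x_s\ne x_t)\le3\sqrt{2\ell+1}\;\Pr(X_s\ne X_t).$$

*For every $\ell\ge2$, there are a path of $\ell$ bags and a local model with $P(x_s\ne x_t)=1$ and $\Pr(X_s\ne X_t)\le1/\sqrt\ell$.*

The lower bound concerns this policy. It is not an integrality gap.

### 2.2 Cloning with Nested Inputs

We next divide the initial decomposition into layers. Given an integer $m\ge2$, put $b=\lceil(L+1)/m\rceil$. For each vertex $v$, attach a path of bags $\{v\}$ below some bag containing $v$, so that the path ends at depth $mb$. We call its end the *leaf of $v$*.

A node at depth $ib$ is a *checkpoint* on *layer* $i$. For a non-root node $u$, let $\mathit{top}(u)$ be its nearest proper ancestor that is a checkpoint. Let $K_u$ be the union of the bags on the path from $\mathit{top}(u)$ to $u$. If $m\ge\min\{w,L+1\}$, then

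$$|K_u|\le(b+1)w=O(k+\log n).\tag{1}$$

A learner can therefore afford to remember everything since the last checkpoint. Remembering some older checkpoints as well makes all pairs closely linked.

**Lemma 3.** *For every integer $1\le q\le\lceil\log_2k\rceil$, one can construct in polynomial time from the initial decomposition another one, with bags of size $O(qk^{1+1/q}+\log n)$, in which every pair is $\ell$-linked for some $\ell\le2q+2$.*

**Theorem 2.** *For every such $q$, Sparsest Cut has a deterministic $3\sqrt{4q+5}$-approximation running in time $2^{O(qk^{1+1/q})}n^{O(1)}$.*

## 3 Imitation with Randomized Inputs

Nested inputs keep a checkpoint for each time scale, and no choice of $q$ makes Thm. 2 single-exponential. In this section, all time scales share one memory slot, and chance decides which of them uses it.

### 3.1 The Policy

Use the layers of Sec. 2.2 with $m=2^\Lambda$, where

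$$\Lambda=\max\{1,\lceil\log_2\min\{w,L+1\}\rceil\}.$$

The scopes are the sets $B_a\cup K_u$, where $u$ is a non-root node and $a$ is a checkpoint that is a proper ancestor of $u$. By (1), they have size $O(k+\log n)$.

> **Algorithm 1: AnchoredImitation**
>
> **Input:** a local model $P$.
>
> 1. Every checkpoint on a layer $i<m$ independently draws a *length*. For each $\mu\in\{1,\dots,\Lambda\}$ with $2^\mu\mid i$, the length is $2^\mu$ with probability $1/(2\Lambda)$. With the remaining probability, the length is 1.
> 2. Declare the root *active*. If a checkpoint on layer $i$ is active and has length $r$, declare its descendants on layer $i+r$ active.
> 3. Draw the root bag from $P$.
> 4. Visit the other nodes $u$ from the top down. Let $a$ be the nearest active proper ancestor of $u$, called its *anchor*. Draw $X_{N_u}$ from $P(\,\cdot\mid x_{(B_a\cup K_u)\setminus N_u})$, evaluated at the values already chosen.

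The random choice of inputs does not disturb the surrogates.

**Lemma 4.** *Conditionally on all lengths, $X_{B_a\cup K_u}$ has law $P(x_{B_a\cup K_u})$ for every non-root node $u$ with anchor $a$.*

Along a path from the root to the leaf of a vertex, the active layers form a Markov chain on $\{0,\dots,m\}$. Write $\kappa(i,i')$ for its transition probabilities. A pair $(i,i')$ with $i<m$ and $\kappa(i,i')>0$ is a *hop*.

**Lemma 5.** *Started at any layer $j$, this chain visits each layer $i\ge j$ with probability at least $1/2$. It uses each hop $(i,i')$ with $i\ge j$ with probability at least $1/(4\Lambda)$.*

### 3.2 Approximation Guarantee

From any layer $j\ge1$, at most $\Lambda$ hops lead to layer $m$. The policy rarely takes all of them in a single run, and the analysis does not need it to. The forecast at an active checkpoint is the same function however that checkpoint was reached. Hops taken in different runs can therefore be joined into one forecast chain.

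**Theorem 3 (Imitation by Random Anchors).** *Alg. 1 imitates every local model with loss $76\Lambda$.*

**Theorem 4.** *Sparsest Cut with general demands on graphs of treewidth at most $k$ has a deterministic $O(\min\{\log k,\log\log n\})$-approximation running in time $2^{O(k)}n^{O(1)}$.*

For example, on graphs of treewidth $\Theta(\log n)$, Thm. 4 gives ratio $O(\log\log n)$ in polynomial time. The earlier results cited in Sec. 1 give $O(\sqrt{\log n})$ there.

## 4 Conclusion

We studied the rounding of local distributions as an imitation problem. Matching the bags fixes the expected capacity and leaves the learner free to choose its inputs. Cloning loses $\Theta(\sqrt\ell)$ across $\ell$ bags. One randomly held anchor reduces the approximation ratio in single-exponential time from $O(k^2)$ to $O(\log k)$. The question of [3], whether ratio 2 is achievable in that time, is not resolved here, even with 2 replaced by a larger constant.

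## References

[1] S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *J. Amer. Math. Soc.*, 21, 2008.

[2] H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 27, 1998.

[3] P. Chalermsook, M. Kaul, M. Mnich, J. Spoerhase, S. Uniyal, and D. Vaz. Approximating sparsest cut in low-treewidth graphs via combinatorial diameter. *ACM Trans. Algorithms*, 20, 2024.

[4] A. Chang, A. Naor, and K. Ren. Optimal rounding for sparsest cut. In *STOC*, 2025.

[5] E. Chlamtáč, R. Krauthgamer, and P. Raghavendra. Approximating sparsest cut in graphs of bounded treewidth. In *APPROX*, 2010.

[6] V. Cohen-Addad, T. Mömke, and V. Verdugo. A 2-approximation for the bounded treewidth sparsest cut problem in FPT time. In *IPCO*, 2022.

[7] K. Eliaz, R. Spiegler, and Y. Weiss. Cheating with models. *American Economic Review: Insights*, 3, 2021.

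[8] A. Gupta, K. Talwar, and D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. In *STOC*, 2013.

[9] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*, 2021.

[10] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3, 1990.

[11] J. Zhang, D. Kumor, and E. Bareinboim. Causal imitation learning with unobserved confounders. In *NeurIPS*, 2020. arXiv:2208.06267.

## A Proofs

For $p,p'\in[0,1]$, let $\delta(p,p')$ be the probability that independent coins with these biases differ. Expanding gives

$$\delta(p,p')=p+p'-2pp'=(p-p')^2+p(1-p)+p'(1-p'),\tag{2}$$

$$p(1-p)=(p'-p)^2+p'(1-p')+(2p-1)(p'-p).\tag{3}$$

Write $v(f)=\mathbb Ef(1-f)$. If $f$ is a conditional expectation of $f'$ within one scope, then the last term of (3) has mean zero, so

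$$v(f)=\mathbb E(f'-f)^2+v(f').\tag{4}$$

**Proof of Lemma 1.** Consider nonnegative measures on the sets $\{0,1\}^{S\cup\{v\}}$ that have equal total mass and agree on common variables. Minimize the integral of $\mathrm{cap}$ subject to the integral of $\mathrm{dem}$ being 1, with both computed term by term. This is a linear program of size $2^{O(\omega)}n^{O(1)}$.

A scaled point mass at an optimal cut is feasible. Normalizing an optimal solution therefore gives a local model with expected capacity $C$ and expected demand $D>0$, where $C/D\le\phi^*$.

Every edge lies in a bag. So the policy has expected capacity $C$ and expected demand at least $D/\gamma$. The ratio of these two expectations is at most $\gamma\phi^*$.

Now fix the node states one at a time, from the top down. At each step, the current pair of conditional expectations is a convex combination of the pairs for the possible next states. Capacities are nonnegative. Hence some next state has positive conditional demand and a ratio no larger than the current one, and we choose it.

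The states form a Markov process on a tree, with explicit tables. Each conditional probability $\Pr(X_s\ne X_t\mid\text{fixed states})$ is therefore computable by dynamic programming within the time bound. The last step leaves a cut with positive demand and ratio at most $\gamma\phi^*$. ∎

**Proof of Lemma 2.** Let $\psi(p)=3p^2-2p^3$, so that $\psi(0)=0$ and $\psi(1)=1$. Direct expansion gives

$$\psi(p)-\psi(p')=(p-p')\big[\delta(p,p')+2p(1-p)+2p'(1-p')\big].$$

By (2), the bracket lies in $[0,3\delta(p,p')]$. Since $\delta\le1$,

$$|\psi(p)-\psi(p')|\le3|p-p'|\sqrt{\delta(p,p')}.$$

Put $d_i=\mathbb E|\psi(f_i)-x_s|$. Then $d_0=0$ and $d_r=P(x_s\ne x_t)$. The variables in $A_{i-1}\cup A_i\cup\{s\}$ have a joint law under $P$. The triangle inequality in that law gives

$$d_i\le d_{i-1}+3\,\mathbb E\Big[|f_i-f_{i-1}|\sqrt{\delta(f_i,f_{i-1})}\Big].$$

Sum over $i$ and apply the Cauchy–Schwarz inequality, first to each expectation and then to the sum. This gives

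$$d_r\le3\sqrt Q\,\Big(\sum_i\mathbb E\,\delta(f_i,f_{i-1})\Big)^{1/2}.$$

By (2) and $v(f_0)=v(f_r)=0$, the last sum equals $Q+2W$. ∎

**Proof of Theorem 1.** Induction from the root shows that every bag has its law under $P$.

The draws below a tree edge use only its adhesion and fresh randomness. The variables on the two sides of the edge are therefore independent given the adhesion. It follows that $X_{A_0},\dots,X_{A_\ell}$ is a Markov chain. Each consecutive pair lies in a bag, so the transition probabilities are those of $P$.

Define $h_\ell=x_t$ and $h_{i-1}=\mathbb E[h_i\mid x_{A_{i-1}}]$. Then $h_0(X_s)=\Pr(X_t=1\mid X_s)$. By (2),

$$\Delta:=\Pr(X_s\ne X_t)=\mathbb E\,\delta(x_s,h_0)=\mathbb E(x_s-h_0)^2+v(h_0).$$

By (4), $v(h_0)=\sum_{i=1}^\ell\mathbb E(h_i-h_{i-1})^2$, and $v(h_i)\le v(h_0)\le\Delta$ for all $i$. The forecast chain $x_s,h_0,\dots,h_\ell$ thus has $Q=\Delta$ and $W\le\ell\Delta$. Lem. 2 gives the upper bound.

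For the lower bound, use the example of Sec. 1 and encode each $Z_i$ by its own binary vertices. Bag $i$ contains the encodings of $Z_{i-1}$ and $Z_i$. Add $s$ to the first bag and $t$ to the last. The marginals of the expert form a local model with $P(x_s\ne x_t)=1$.

Under cloning, $Z_\ell=Z_0+Y$, where $Y$ is a sum of $\ell$ independent fair signs and is independent of $Z_0$. A shift by $Y$ changes membership in $\{0,\dots,\ell-1\}$ for at most $2|Y|$ of the $2\ell$ starting points. Hence $\Pr(X_s\ne X_t)$ is at most the mean of $|Y|/\ell$, which is at most $1/\sqrt\ell$. ∎

**Proof of Lemma 3.** Let $\tau=\lceil w^{1/q}\rceil$, and use the layers of Sec. 2.2 with $m=\tau^q$. Then $w\le m\le2^qw=O(k^2)$.

For $0\le i<m$, define $R(i)$ as follows. A layer $i'\le i$ belongs to $R(i)$ if there is $\nu\in\{0,\dots,q-1\}$ such that $\tau^\nu\mid i'$ and the interval $(i',i]$ contains no multiple of $\tau^{\nu+1}$. Then

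$$i\in R(i),\qquad |R(i)|\le q\tau,\qquad R(i+1)\subseteq R(i)\cup\{i+1\}.$$

For $0<j<m$, let $\mu$ be maximal with $\tau^\mu\mid j$, and let $j^+$ be the next multiple of $\tau^{\mu+1}$. We claim that

$$R(j)\subseteq R(j^+-1).\tag{5}$$

The layer $j$ belongs to the right side with $\nu=\mu$. If $i'<j$ belongs to $R(j)$ with witness $\nu$, then $\tau^{\nu+1}\nmid j$, so $\nu\ge\mu$. The interval $(j,j^+-1]$ then contains no multiple of $\tau^{\nu+1}$, and the same witness applies. This proves (5).

Along any path from the root, write $a_i$ for the checkpoint on layer $i$, and put $M_i=\bigcup_{i'\in R(i)}B_{a_{i'}}$. Leave the root bag unchanged. If $\mathit{top}(u)=a_i$, define $B_u^+=M_i\cup K_u$.

We have $B_u\subseteq B_u^+\subseteq B^+_{\mathit{pa}(u)}\cup B_u$, so the new bags form a tree decomposition. By (1), their size is $O(q\tau w+\log n)$, as required. Each edge directly below $a_i$ has adhesion $M_i$.

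Fix $s\ne t$, and let $z$ be the lowest common ancestor of their leaves. Let $a_{j-1}$ be the nearest checkpoint at or above $z$. An edge directly below $z$ has adhesion $A^*$, the union of $M_{j-1}$ and the original bags from $a_{j-1}$ to $z$. On each of the two branches, $A^*\subseteq B^+_{a_j}$.

On the branch to $s$, consider

$$A^*,\ M_j,\ M_{j^+},\ M_{j^{++}},\ \dots,$$

and end the sequence with $\{s\}$ when the index reaches $m$. The first two sets lie in $B^+_{a_j}$. By (5), each later consecutive pair lies in the new bag of the deeper checkpoint.

The exponent $\mu$ increases at each step, so at most $q$ sets $M_i$ occur. The same holds on the branch to $t$. Joining the two sequences at $A^*$ uses at most $2q+1$ adhesions, which gives $\ell\le2q+2$. ∎

**Proof of Theorem 2.** Apply Thm. 1 to the decomposition of Lem. 3. Cloning is top-down, with the assignment of a bag as its state, so Lem. 1 applies. ∎

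**Proof of Lemma 4.** Fix the lengths and argue by induction on depth. It suffices to show that the inputs $(B_a\cup K_u)\setminus N_u$ have their law under $P$, because $X_{N_u}$ is drawn from the matching conditional distribution.

Let $p=\mathit{pa}(u)$. If $p$ is active, the inputs are $B_p$, which has the right law by Step 3 or by induction. Otherwise $p$ also has anchor $a$. The inputs are then contained in $B_a\cup K_p$, and the induction hypothesis applies. ∎

**Proof of Lemma 5.** The chain misses $i$ only if it takes a hop with $i$ strictly inside it. For each $\mu\in\{1,\dots,\Lambda\}$ there is at most one such hop of length $2^\mu$, and it is taken with probability at most $1/(2\Lambda)$. A union bound gives the first claim.

Every hop has $\kappa(i,i')\ge1/(2\Lambda)$, since unit hops have probability at least $1/2$. This gives the second claim. ∎

**Proof of Theorem 3.** Lem. 4 and Step 3 give condition 1 of Def. 2. To prove condition 2, fix $s\ne t$. Let $a_0,\dots,a_m$ be the checkpoints on the path to the leaf of $s$.

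*Step 1: forecasts.* Define functions $h_i$ of $x_{B_{a_i}}$ by

$$h_m=x_s,\qquad h_i=\sum_{i'}\kappa(i,i')\,\mathbb E[h_{i'}\mid x_{B_{a_i}}].$$

The conditional expectations exist because $B_{a_i}\cup B_{a_{i'}}$ lies in a scope.

If $a_i$ is active, all draws below it depend only on $X_{B_{a_i}}$ and fresh randomness. If its length is $i'-i$, Lem. 4 shows that the transition to $X_{B_{a_{i'}}}$ is $P(x_{B_{a_{i'}}}\mid x_{B_{a_i}})$. By backward induction, $h_i$ is the probability that the policy sets $X_s=1$, given that $a_i$ is active and given the values on its bag.

*Step 2: energy and uncertainty on one branch.* Put $v_i=v(h_i)$ and $e_{ii'}=\mathbb E(h_{i'}-h_i)^2$. Apply (3) to $(h_i,h_{i'})$, take expectations, and average with weights $\kappa(i,i')$. The last term vanishes by the definition of $h_i$, so

$$v_i=\sum_{i'}\kappa(i,i')\,(e_{ii'}+v_{i'}),\qquad v_m=0.$$

Thus $v_j$ is the expected sum of $e_{ii'}$ over the hops taken by the layer chain started at $j$. The hops taken from a visit to $i$ onward contribute $v_i$ times the probability of that visit. All terms are nonnegative, so Lem. 5 gives

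$$\sum_{\text{hops }(i,i'),\ i\ge j}e_{ii'}\le4\Lambda v_j,\qquad v_i\le2v_j\quad(i\ge j).\tag{6}$$

For $j\ge1$, form a route from $j$ to $m$ by repeatedly adding the largest power of 2 that divides the current layer. Each step is a hop. The exponent of that power increases at each step, so there are at most $\Lambda$ steps. By (6), the sums along this route satisfy

$$\sum e_{ii'}\le4\Lambda v_j,\qquad\sum v_i\le2\Lambda v_j.\tag{7}$$

The same statements hold for the forecasts $h_i'$ on the path to the leaf of $t$.

*Step 3: joining the branches.* Let $z$ be the lowest common ancestor of the two leaves. Let $a_{j-1}$ be the nearest checkpoint at or above $z$, so that $1\le j\le m$. Let $K$ be the union of the bags from $a_{j-1}$ to $z$.

Let $F$ be the event that $a_{j-1}$ is active and has length 1. By Lem. 5, $\Pr(F)\ge1/4$.

On $F$, the layer-$j$ checkpoints of both branches are active. The draws on either branch below $z$ use only $X_K$ and that branch's own randomness. Hence $X_s$ and $X_t$ are independent given $F$ and $X_K$.

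By Lem. 4, $X_{K_{a_j}}$ has its law under $P$ given $F$. The set $K_{a_j}$ contains $K\cup B_{a_j}$, and the same holds on the other branch. By Step 1, the conditional biases of $X_s$ and $X_t$ are therefore

$$\alpha=\mathbb E[h_j\mid x_K],\qquad\beta=\mathbb E[h_j'\mid x_K].$$

Let $\Delta=\Pr(X_s\ne X_t\mid F)=\mathbb E\,\delta(\alpha,\beta)$. By (2) and (4),

$$\begin{aligned}\Delta&=\mathbb E(\alpha-\beta)^2+v(\alpha)+v(\beta)\\&=\mathbb E(\alpha-\beta)^2+\mathbb E(\alpha-h_j)^2+\mathbb E(\beta-h_j')^2+v(h_j)+v(h_j').\end{aligned}\tag{8}$$

*Step 4: the forecast chain.* Follow the route of Step 2 backward on the branch to $s$, and forward on the branch to $t$:

$$x_s=h_m,\ \dots,\ h_j,\ \alpha,\ \beta,\ h_j',\ \dots,\ h_m'=x_t.$$

Each consecutive pair depends on a single scope, so this is a forecast chain. By (7) and (8),

$$Q\le4\Lambda\Delta,\qquad W\le(2\Lambda+1)\Delta\le3\Lambda\Delta.$$

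Lem. 2 now gives

$$P(x_s\ne x_t)\le3\sqrt{40}\,\Lambda\Delta\le19\Lambda\Delta\le76\Lambda\Pr(X_s\ne X_t).\qquad∎$$

**Proof of Theorem 4.** Alg. 1 is a top-down policy. The state of a non-root node $u$ records its anchor $a$, the length of $a$, the values on $B_a\cup K_u$, and its own length if it has one. The root records its bag values and its length.

By (1), there are $2^{O(k)}n^{O(1)}$ states. The transition tables are products of conditional probabilities of $P$ and the probabilities in Step 1 of Alg. 1. Apply Lem. 1 with $\omega=O(k+\log n)$ and, by Thm. 3, $\gamma=76\Lambda=O(\min\{\log k,\log\log n\})$. ∎
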